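# No-regret learning with lossy bandits: the optimal trade-off between regret and convergence rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast no-regret learners can approach the Nash equilibrium of a $\beta$-strongly monotone game when each player sees only its own utility value and this value is lost at random. Liu, Lei, Yi and Hong obtained the mean-square rate $\mathcal O(k^{-2\min\{\beta,1/6\}})$, and the fastest published rate we know of without losses is $\mathcal O(k^{-1+\epsilon})$. For every $\alpha\in[1/2,1)$ we give an algorithm with rate $\mathcal O(\exp(-k^\alpha))$ and regret $\tilde{\mathcal O}(K^\alpha)$ against arbitrary opponents. It needs no knowledge of the loss probabilities, the number of players or the constants of the game. We then show that every algorithm with this rate has regret $\Omega(K^\alpha)$, and that geometric convergence forces linear regret. Finally, if the utilities are also Lipschitz in the opponents' actions, a tuned variant has regret $\tilde{\mathcal O}(\sqrt K)$ and converges geometrically with probability 1.

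## 1. Introduction

An online learner in a repeated game has two goals. Whatever the other players do, its *regret* against the best fixed action should grow sublinearly. When they learn in the same way, the joint action should quickly approach a Nash equilibrium. Both goals become harder under *bandit feedback*, where a player observes one utility value per round and nothing else.

For strongly monotone games, Bravo, Leslie and Mertikopoulos [2] proved the mean-square rate $\mathcal O(k^{-1/3})$. It was improved to order $k^{-1/2}$ in [3,4,5], and the algorithm of [5] also has regret $\tilde{\mathcal O}(\sqrt K)$ for strongly concave utilities. This order is optimal for noisy values [6], but not for exact ones. Using the residual feedback of [7], Huang and Hu [8] reached $\mathcal O(k^{-1+\epsilon})$ for utilities that are continuously differentiable in all actions. Merely monotone games are treated in [9,10], and lower bounds for matrix games in [11].

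Feedback may also be *lost*, for instance in a fog computing network. Lost gradients were studied in [12]. Liu, Lei, Yi and Hong [1] introduced the model considered here, in which player $i$ receives its exact utility value with probability $p_i$. Their algorithm is no-regret and converges almost surely in strictly monotone games. When $p_i$ is known, it has the rate $\mathcal O(k^{-2\min\{\beta,1/6\}})$ [1, Theorem 3].

All of these rates are polynomial. We ask for the best rate that a no-regret algorithm can have under the assumptions of [1]. Our contributions are the following.

1) We propose *Guarded Extragradient with lossy bandits* (GEG-lb). For any chosen $\alpha\in[1/2,1)$, its regret is $\tilde{\mathcal O}(K^\alpha)$ in every concave game, against arbitrary opponents.

2) In strongly monotone games its mean-square rate is $\mathcal O(\exp(-k^\alpha))$, with all problem constants unknown. For $\alpha>2/3$ it also converges almost surely in every monotone game.

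3) We prove a matching lower bound. For a common reception probability $p$ and $1/2<\alpha<1$, the least regret compatible with this rate has order $K^\alpha/p$.

4) For utilities that are Lipschitz in all actions, we combine almost sure geometric convergence with regret $\tilde{\mathcal O}(\sqrt K)$.

Several ingredients are borrowed. The extragradient method and its linear convergence are classical [13,14]. Differences of observed values are used in [7,8], and infrequent random probing is the idea of the ALOHA protocol [15]. Testing the environment and switching algorithms when a test fails appears in [16,17,18]. Nested-interval lower bounds go back to [19]. To our knowledge, the new ingredients are random probe scales that expose interference between players, and an opponent that conceals a change of slope whenever it plays a new action.

Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 states the results, which are proved in Section 5. Section 6 treats an example and Section 7 concludes.

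*Notations:* $\|\cdot\|$ is the Euclidean norm, $P_{\mathcal X}$ is the projection onto $\mathcal X$, and $e_j$ is the $j$th coordinate vector. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

## 2. Problem formulation

### 2.1 Repeated Concave Games

Player $i\in\{1,\dots,N\}$ has an action set $\mathcal A_i\subset\mathbb R^{d_i}$ and a utility $u_i$ on $\mathcal A=\prod_i\mathcal A_i$. Put $d=\sum_i d_i$, $g_i=\nabla_{a_i}u_i$ and $g=(g_1,\dots,g_N)$. We work under the conditions used in [1].

**Assumption 1.** For each player $i$:

i) $\mathcal A_i$ is compact and convex, and contains a closed ball with center $c_i$ and radius $r_i>0$;

ii) $u_i$ is continuous on $\mathcal A$, and is concave and continuously differentiable in $a_i$.

Moreover, $g$ is $L$-Lipschitz on $\mathcal A$.

We write $B=\operatorname{diam}\mathcal A$, $G=\max_a\|g(a)\|$ and $U=\max_{i,a}|u_i(a)|$. In round $k=1,2,\dots$ the players simultaneously apply actions $\hat a_{i,k}$, using independent private randomness.

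### 2.2 Regret of Online Learning Algorithm

The regret of player $i$ is

$$\mathcal Reg^{(i)}(K)=\max_{x\in\mathcal A_i}\sum_{k=1}^K\big[u_i(x,\hat a_{-i,k})-u_i(\hat a_k)\big].$$

Let $R_i(K)$ be the supremum of $\mathbb E[\mathcal Reg^{(i)}(K)]$ over all strategies of the opponents. They may randomize, and may react to all actions and feedback losses of earlier rounds. An algorithm is *no-regret* if $R_i(K)=o(K)$ in every game satisfying Assumption 1.

## 3. Online learning with lossy bandits

### 3.1 Lossy Bandits

Player $i$ receives $\hat u_{i,k}=u_i(\hat a_k)$ if $I_i^k=1$, and receives nothing if $I_i^k=0$. A *bandit algorithm* chooses each action from the player's own past actions and feedback.

**Assumption 2.** The $I_i^k$ are independent Bernoulli variables with means $p_i>0$. Those of round $k$ are independent of the past and of the actions in round $k$.

We put $p=\min_i p_i$.

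### 3.2 Learning Process

Let $v_{i,0}=c_i$ and $v_{i,j}=c_i+r_ie_j$ for $1\le j\le d_i$. Define

$$D_{i,j}(a)=\langle g_i(a),v_{i,j}-a_i\rangle,\qquad \Lambda_i(z_0,\dots,z_{d_i})=r_i^{-1}(z_j-z_0)_{j=1}^{d_i}.$$

Then $g_i(a)=\Lambda_i(D_{i,0}(a),\dots,D_{i,d_i}(a))$.

Fix $\alpha\in[1/2,1)$. Epoch $m\ge1$ consists of the rounds $T\le k<2T$, and uses

$$T=2^m,\qquad \eta=e^{-T},\qquad M=4T^\alpha+m\sqrt T .$$

The algorithm has four components.

- **(Sampling at $x$ with frequency $q$.)** The player starts without a baseline. In each round it *rests* with probability $1-q$: it plays $x$, and the value, if received, becomes the baseline $b$. Otherwise it *probes*. It draws $j\in\{0,\dots,d_i\}$ and $J\in\{1,\dots,\lceil1/\eta\rceil\}$ uniformly, sets $\delta=\eta^{2J}$, and plays $x+\delta(v_{i,j}-x)$. If the value is received and a baseline exists, it forms the *quotient* $z=(\hat u_{i,k}-b)/\delta$. The quotient is *accepted* if $|z|\le T$.

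- **(Measure$(x)$.)** The player samples at $x$ with frequency $q$ for $\ell$ rounds. It returns $\Lambda_i(z_0,\dots,z_{d_i})$, where $z_j$ is the first accepted quotient in direction $j$. If some $z_j$ is missing, the call *fails* and returns $0$.

- **(Guard$(a_i)$.)** The player samples at $a_i$ with frequency $T^{-1/2}$, and stores the first accepted quotient $z_j$ in each direction. The guard ends with an *alarm* as soon as one of the following holds.
  - (A1) The baseline has changed its value more than $M$ times.
  - (A2) An accepted quotient in direction $j$ differs from $z_j$ by more than $T^{-1/2}$.
  - (A3) All $z_j$ are stored and $\max_{x\in\mathcal A_i}\langle\Lambda_i(z_0,\dots,z_{d_i}),x-a_i\rangle>T^{\alpha-1}$.

- **(Fallback.)** Let $\mathsf B$ be the algorithm of Bubeck, Eldan and Lee [20, Theorem 1]. Against an adversary that chooses a convex loss $\mathcal A_i\to[0,1]$ in each of $T$ rounds, simultaneously with the learner's move, its regret is $\mathcal O(d_i^{9.5}\sqrt T\log^{7.5}T)$ with probability at least $1-1/T$. (See [21] for a better dependence on the dimension against adaptive adversaries.) View $\mathsf B$ as a map from histories to distributions of the next point. In each round the player draws a new point from the current distribution. If the value is received, it adds the point and the loss $(m-\hat u_{i,k})/(2m)$, clipped to $[0,1]$, to the history.

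**Algorithm 1: GEG-lb (player $i$)**

1. Set the intended action $a_i\leftarrow c_i$ and play it in round 1.
2. In each epoch, carry out lines 3–5 until the epoch ends.
3. Repeat $n$ times the *step*
$$\bar a_i\leftarrow P_{\mathcal A_i}\big(a_i+\gamma\,\mathrm{Measure}(a_i)\big),\qquad a_i\leftarrow P_{\mathcal A_i}\big(a_i+\gamma\,\mathrm{Measure}(\bar a_i)\big).$$
4. Run Guard$(a_i)$.
5. After an alarm, run Fallback from an empty history, leaving $a_i$ unchanged.

The *free* parameters use no information about the game:

$$\gamma=q=1/m,\qquad \ell=m^3,\qquad n=\lceil m^2T^\alpha\rceil. \tag{1}$$

The *tuned* parameters take $N,d,L,p$ and a number $\beta\in(0,L]$ as inputs:

$$\gamma=\frac1{2L},\qquad q=\frac1{8N},\qquad \ell=\Big\lceil\frac{8d}{pq}\log\frac{1600\,dL}{\beta}\Big\rceil,\qquad n=\Big\lceil\frac{32L}{\beta}T^\alpha\Big\rceil. \tag{2}$$

## 4. Main Results

### 4.1 Regret Analysis

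**Theorem 1 (Regret bound).** *Let Assumptions 1–2 hold and let player $i$ follow Algorithm 1. With the parameters (1),*

$$R_i(K)=\mathcal O\big(K^\alpha\log^5K+\sqrt K\log^9K\big).$$

*With the parameters (2) and $\alpha>1/2$, we have $\limsup_K R_i(K)/K^\alpha\le C/p$, where $C$ does not depend on the loss probabilities.*

**Remark 1.** The choice $\alpha=1/2$ gives the optimal regret up to logarithms. Indeed, utilities $\pm x$ on $[-1,1]$ with independent fair signs force regret of order $\sqrt K$.

### 4.2 Convergence Analysis

Define

$$\mathrm{Gap}(a)=\sum_i\max_{x\in\mathcal A_i}\langle g_i(a),x-a_i\rangle .$$

Each summand is nonnegative, and Gap is $(LB+G)$-Lipschitz. By concavity, $a^*$ is a Nash equilibrium exactly when $\mathrm{Gap}(a^*)=0$. The game is *monotone* if $\langle g(a)-g(a'),a-a'\rangle\le0$ for all $a,a'\in\mathcal A$.

**Theorem 2 (Almost sure convergence).** *Let Assumptions 1–2 hold and let the game be monotone. If all players follow Algorithm 1 with the parameters (1) and $\alpha>2/3$, then $\hat a_k$ converges to a Nash equilibrium with probability 1.*

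Thus the strict monotonicity required in [1, Theorems 2 and 4] can be dropped.

### 4.3 Rate Analysis

**Assumption 3.** For some $\beta>0$, $\langle g(a)-g(a'),a-a'\rangle\le-\beta\|a-a'\|^2$ for all $a,a'\in\mathcal A$.

The equilibrium $a^*$ is then unique.

**Theorem 3 (Mean-square rate).** *Let Assumptions 1–3 hold. If all players follow Algorithm 1 with the parameters (1), or all with the parameters (2), then*

$$\mathbb E\big[\|\hat a_k-a^*\|^2\big]=\mathcal O\big(\exp(-k^\alpha)\big).$$

**Remark 2.** The bound covers the applied actions of every round, including probes. Since $\mathcal Reg^{(i)}(K)\le\sum_k\mathrm{Gap}(\hat a_k)$, it also shows that the expected regret in self-play is bounded by a constant.

### 4.4 Optimality of the Trade-off

**Theorem 4 (Lower bound).** *Let $N=2$, $\mathcal A_1=[-1,1]$ and $\mathcal A_2=[-1,1]^3$. There are an absolute constant $c_0>0$ and a game $\mathcal G_0$ satisfying Assumption 1 with the following property.*

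*Let Assumption 2 hold, and fix $\alpha\in(0,1]$, $c>0$ and any two bandit algorithms, which may depend on $p_1,p_2$. Suppose that, in every game on these sets satisfying Assumptions 1 and 3 with $L=2$ and $\beta=1/2$, they achieve*

$$\|\hat a_k-a^*\|^2=\mathcal O\big(\exp(-ck^\alpha)\big)$$

*in expectation or almost surely. The implied constant may depend on the game and, in the second case, on the sample path. Then in $\mathcal G_0$,*

$$\liminf_{K\to\infty}\frac{R_1(K)}{K^\alpha}\ge\frac{c_0\,c}{p_1+p_2}.$$

**Remark 3.** For $p_1=p_2=p$ and $1/2<\alpha<1$, Theorems 1, 3 and 4 match in both $K$ and $p$. The free parameters lose only logarithmic factors, also at $\alpha=1/2$. The case $\alpha=1$ shows that no no-regret algorithm converges geometrically, with a fixed ratio, throughout this class of games.

### 4.5 Convergence with Lipschitz Utilities

The lower bound uses utilities that are only continuous in the opponent's action, as Assumption 1 allows. If they are Lipschitz, a player can keep learning while it guards.

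**Algorithm 2.** Take $\alpha=1/2$, the parameters $\gamma,q,\ell$ of (2), and $\nu=\gamma\beta/(112\ell)$. Each epoch runs as follows.

1. A *learner* performs steps throughout the epoch and discards an incomplete last step. Each call of Measure is replaced by seven consecutive calls. The result is their coordinatewise median, or a failure (value $0$) if any of them fails. The action requested by the learner in a round is its *proposal*.

2. Let $a_i^\circ$ be the intended action in round $T+\lceil\sqrt T\rceil$. From that round on, the player also runs guards at $a_i^\circ$, starting a new one after each alarm. A guard with *tolerance* $\tau$ is modified in four ways.
   - Resting means playing the proposal. The feedback goes to both learner and guard.
   - Its probes, called *audits*, use $\delta=T^2\tau$. The learner treats these rounds as lost.
   - (A1) counts only changes larger than $m\tau$.
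   - A further alarm (A4) is raised, before playing, if the proposal is farther than $\tau$ from $a_i^\circ$.

3. The first $m^2$ guards use $\tau_1=\min\{e^{-\nu T/4},T^{-3}\}$, and the next $m^2$ use $\tau_2=T^{-3}$. After $2m^2$ alarms the player suspends the learner and runs Fallback until the epoch ends.

**Theorem 5 (Geometric convergence with optimal regret).** *Under Assumptions 1–2, Algorithm 2 has $R_i(K)=\tilde{\mathcal O}(\sqrt K)$. Suppose also that Assumption 3 holds, that every $u_i$ is Lipschitz on $\mathcal A$, and that all players follow Algorithm 2. Then, with probability 1,*

$$\|\hat a_k-a^*\|^2=\mathcal O\big(e^{-\nu k/5}\big).$$

## 5. Proof of Main Results

### 5.1 Preliminary Analysis

The letter $C$ denotes constants independent of $m$ and $k$. All estimates are for $m$ above a deterministic threshold, since finitely many epochs do not affect the conclusions. Put $\varepsilon=4d\,e^{-pq\ell/(8d)}$. For large $m$, both parameter choices satisfy $\gamma L\le1/2$, $q\le1/(8N)$ and $2n\ell<T$. Under Assumption 3 they also satisfy

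$$\varepsilon\le\frac{\beta}{400L},\qquad n\gamma\beta\ge16T^\alpha. \tag{3}$$

For a probe made while sampling at $x_i$ with baseline $b$, let $\Delta=u_i(x_i,\hat a_{-i,k})-b$. Call the probe *ambiguous* if $\eta<|\Delta|/\delta\le1/\eta$.

**Lemma 1.** *Suppose that the players sample at the profile $x$.*

*(a) Given the past, a probe is ambiguous with probability at most $\eta$. If an unambiguous probe in direction $j$ gives an accepted quotient $z$, then $|z-D_{i,j}(x)|\le C\eta$.*

*(b) If all players call Measure together, then, given the past, some call fails with probability at most $\varepsilon$.*

**Proof.** (a) The index $J$ is independent of $\Delta$. Ambiguity means $|\Delta|\in(\eta^{2J+1},\eta^{2J-1}]$, and these intervals are disjoint. This proves the first claim.

Write $z=Q+\Delta/\delta$, where $Q$ is the difference quotient of $u_i(\cdot,\hat a_{-i,k})$ at $x_i$. We have $|Q|\le GB$. Since $\|\hat a_k-x\|\le B\eta^2$ and $g$ is Lipschitz, also $|Q-D_{i,j}(x)|\le LB^2\eta^2$. Acceptance gives $|\Delta|/\delta\le T+GB\le1/\eta$. For an unambiguous probe this forces $|\Delta|/\delta\le\eta$.

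(b) Fix $i$ and $j$. Group the $W\sim\mathrm{Bin}(\ell,p_i)$ rounds received by player $i$ into consecutive pairs. Call a pair *good* if everyone rests in its first round, and in its second round only $i$ probes, in direction $j$. A good pair has $\Delta=0$, so it gives an accepted quotient.

Given the losses, the pairs are good independently, each with probability

$$\frac{q(1-q)^{2N-1}}{d_i+1}\ge\frac{3q}{8d}\ge s:=\frac q{4d}. \tag{4}$$

Hence there is no good pair with probability at most

$$\mathbb E(1-s)^{\lfloor W/2\rfloor}\le2\,\mathbb E(1-s/2)^W\le2e^{-ps\ell/2}.$$

Sum this over the at most $2d$ choices of $(i,j)$. ∎

Call a step *clean* if each of its measurements either fails or is within $C\eta$ of the corresponding partial gradient. By Lemma 1, a step of Algorithm 1 without ambiguous probes is clean.

**Lemma 2.** *Let Assumption 3 hold, with $\beta=0$ allowed, and let $a^*$ be an equilibrium. Consider a clean step $a\to\bar a\to a^+$. Put $V=\|a-a^*\|^2$ and $V^+=\|a^+-a^*\|^2$, and let $F$ be the event that some measurement fails. Then $\|\bar a-a^*\|\le\frac32\|a-a^*\|+C\eta$, and*

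$$V^+\le\big(1-\gamma\beta/2+6\gamma L\,\mathbf 1_F\big)V+C\eta. \tag{5}$$

*Outside $F$,*

$$V^+\le V-\tfrac34\|a-\bar a\|^2-2\gamma\beta\|\bar a-a^*\|^2+C\eta. \tag{6}$$

**Proof.** First take an exact extragradient step. The projection inequality for $a^+$ gives

$$V^+\le V-\|a-\bar a\|^2-\|a^+-\bar a\|^2+2\langle a+\gamma g(\bar a)-\bar a,a^+-\bar a\rangle+2\gamma\langle g(\bar a),\bar a-a^*\rangle .$$

Since $\langle a+\gamma g(a)-\bar a,a^+-\bar a\rangle\le0$, the fourth term is at most $\gamma^2L^2\|a-\bar a\|^2+\|a^+-\bar a\|^2$. The last term is at most $-2\gamma\beta\|\bar a-a^*\|^2$. Outside $F$, the actual points are within $C\eta$ of the exact ones, which proves (6). Inequality (5) follows in this case from $\gamma\beta\le1/2$ and $\|a-\bar a\|^2+\|\bar a-a^*\|^2\ge V/2$.

Next, $a_i^*=P_{\mathcal A_i}(a_i^*+\gamma g_i(a^*))$. So, whether or not player $i$ fails,

$$\|\bar a_i-a_i^*\|\le\|a_i-a_i^*\|+\gamma\|g_i(a)-g_i(a^*)\|+C\eta .$$

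Thus $\|\bar a-a^*\|\le\frac32\|a-a^*\|+C\eta$. In the same way, $\|a^+-a^*\|\le(1+\frac32\gamma L)\|a-a^*\|+C\eta$. Squaring gives $V^+\le(1+5\gamma L)V+C\eta$, which implies (5) on $F$ because $\beta\le L$. ∎

**Lemma 3.** *Let $f_k=u_i(\cdot,\hat a_{-i,k})$. Against any opponents, each guard of Algorithm 1 or 2 satisfies*

$$\mathbb E\sum_{k\text{ in the guard}}\Big[\max_xf_k(x)-f_k(\hat a_{i,k})\Big]\le\frac{CM}{p_i},$$

*with $C$ independent of the loss probabilities.*

**Proof.** Let $a_i$ be the guarded point and $x_k$ the resting action, so $\|x_k-a_i\|\le\tau$. For Algorithm 1, read $\tau=0$. Condition on the past, on $x_k$ and on $\hat a_{-i,k}$, and write $D_j=D_{i,j}(a_i,\hat a_{-i,k})$. We divide the rounds into three types.

*Type 1: there is no baseline, or $|f_k(x_k)-b|>m\tau$.* With probability at least $p_i/2$, the round sets the first baseline or increases the count in (A1). This can happen at most $M+2$ times. The expected number of such rounds is therefore at most $2(M+2)/p_i$.

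In every other round, a received probe in direction $j$ gives

$$|z-D_j|\le LB^2\delta+(G+m)\tau/\delta\le T^{-1/2},$$

and in particular $z$ is accepted.

*Type 2: the round is not of Type 1, and some $z_j$ is missing or has $|z_j-D_j|>2T^{-1/2}$.* With probability at least $p_iT^{-1/2}/(d_i+1)$, the round stores a new $z_j$ or triggers (A2). This can happen at most $d_i+2$ times. The expected number of such rounds is at most $(d_i+2)^2\sqrt T/p_i$.

*Type 3: all other rounds.* Here $\Lambda_i(z_0,\dots,z_{d_i})$ is within $CT^{-1/2}$ of $\nabla f_k(a_i)$, and (A3) has not been triggered. Also $\|\hat a_{i,k}-a_i\|\le C/T$. By concavity, the round contributes at most $T^{\alpha-1}+CT^{-1/2}$.

A round of Type 1 or 2 contributes at most $2U$, and there are at most $T$ rounds of Type 3. ∎

### 5.2 Proof of Theorem 1

Regret is subadditive over sets of rounds, so we bound each phase of each epoch, truncated at round $K$. The steps contribute at most $4Un\ell$. The guard contributes at most $CM/p_i$ by Lemma 3.

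For the fallback, take $m\ge U$, so that no clipping occurs. Put $\phi_k(x)=f_k(x)-f_k(\hat a_{i,k})$. Summing over the fallback rounds,

$$p_i\sum_k\phi_k(x)=\sum_kI_i^k\phi_k(x)+\sum_k(p_i-I_i^k)\phi_k(x). \tag{7}$$

Given the past, $f_k$ and $I_i^k=1$, the applied action has the distribution prescribed by $\mathsf B$. Hence the received rounds, padded to length $T$ with zero losses, form a run of $\mathsf B$ against a randomized adaptive adversary. The expected maximum of the first sum on the right of (7) is thus at most $Cm^{8.5}\sqrt T$.

For fixed $x$, the second sum is a martingale with increments bounded by $2U$. It is $GT$-Lipschitz in $x$. Azuma's inequality and a union bound over a $1/T$-net with at most $(CT)^{d_i}$ points bound its expected maximum by $C\sqrt{mT}$.

The expected regret of epoch $m$ is therefore at most

$$4Un\ell+Cp_i^{-1}\big(T^\alpha+m^9\sqrt T\big).$$

We have $n\ell\le Cm^5T^\alpha$ under (1), and $n\ell\le CT^\alpha/p$ under (2). None of these constants depends on the loss probabilities. Summing over $m\le\log_2K$ proves both claims. ∎

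### 5.3 Proof of Theorem 2

Let $a^{m,t}$ be the intended profile after $t$ steps of epoch $m$. We first bound the probability of an alarm.

Let $\mathcal E_m$ be the event that epoch $m$ has no ambiguous probe and that its guards make at most $M/2$ probes in total. The number of these probes is dominated by $\mathrm{Bin}(NT,T^{-1/2})$. Lemma 1 and the exponential Markov inequality give

$$\mathbb P(\mathcal E_m^c)\le NT\eta+e^{2N\sqrt T-M/2}\le Ce^{-2T^\alpha}. \tag{8}$$

Until the first alarm, all guards sample at $a^{m,n}$. Two consecutive baselines can differ only if an opponent probed in one of their two rounds, so $\mathcal E_m$ excludes (A1). By Lemma 1(a), it also excludes (A2), and the maximum in (A3) is at most $\mathrm{Gap}(a^{m,n})+C\eta$. Consequently,

$$\mathcal E_m\ \text{ and }\ \mathrm{Gap}(a^{m,n})\le\tfrac12T^{\alpha-1}\quad\Longrightarrow\quad\text{no alarm in epoch }m. \tag{9}$$

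Statements (8) and (9) hold for both parameter choices and all $\alpha\in[1/2,1)$.

Under (1), $\sum_mT\varepsilon<\infty$. By the Borel–Cantelli lemma, almost surely every late epoch satisfies $\mathcal E_m$ and has no failed measurement. Each of its steps is then within $C\eta$ of the exact extragradient map, which is 2-Lipschitz. So $a^{m,n}$ is within $C2^n\eta\le Ce^{-T/2}$ of the $n$th exact iterate started at $a^{m,0}$.

By [22, Theorem 3], for a monotone game and $\gamma L\le1/2$, the $n$th exact iterate has Gap at most $CB^2/(\gamma\sqrt n)$. Therefore $\mathrm{Gap}(a^{m,n})\le CT^{-\alpha/2}$. This is $o(T^{\alpha-1})$ because $\alpha>2/3$, so by (9) late epochs have no alarms.

Apply (6) with $\beta=0$. The errors are summable, since $\sum_mT\eta<\infty$. Hence $a-\bar a\to0$ along the steps, and $\|a-a^*\|$ converges for every equilibrium $a^*$. Any limit point of $(a^{m,n})_m$ has zero Gap. Taking it as $a^*$ shows that the intended profiles converge to it. In late epochs $\hat a_k$ is within $B\eta^2$ of the current $a$ or $\bar a$, so it has the same limit. ∎

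### 5.4 Proof of Theorem 3

Put $E_{m,t}=\mathbb E\|a^{m,t}-a^*\|^2$. Given the past, a step is clean except with probability $NT\eta$, and $F$ has probability at most $2\varepsilon$. By (3) and (5),

$$E_{m,t+1}\le(1-\gamma\beta/4)E_{m,t}+CT\eta .$$

It follows that

$$E_{m,t}\le e^{-t\gamma\beta/4}E_{m,0}+CT^2\eta. \tag{10}$$

Since $E_{m,0}\le B^2$ and $\alpha<1$, (3) and (10) give $E_{m,n}\le Ce^{-4T^\alpha}$. Each epoch starts from the last intended profile of the previous one, so $E_{m,0}\le Ce^{-4(T/2)^\alpha}$. Using (10) again,

$$E_{m,t}\le Ce^{-2T^\alpha}\qquad(0\le t\le n).$$

By Lemma 2, the same bound holds for the leading points $\bar a$.

Because $\mathrm{Gap}(a)\le C\|a-a^*\|$, statements (8) and (9) and Markov's inequality give

$$\mathbb P(\text{alarm in epoch }m)\le Ce^{-2T^\alpha}+CT^{2-2\alpha}E_{m,n}\le Ce^{-2T^\alpha}.$$

Without an alarm, $\hat a_k$ is within $B\eta^2$ of an intended or leading profile whose index is determined by $k$. With an alarm, $\|\hat a_k-a^*\|\le B$. Hence $\mathbb E\|\hat a_k-a^*\|^2\le Ce^{-2T^\alpha}$. Finally, $k<2T$ implies $k^\alpha\le2T^\alpha$. ∎

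### 5.5 Proof of Theorem 4

We show that fast convergence requires player 2 to try many new actions, and that each new action lets an opponent hide a profitable deviation from player 1. Auxiliary symbols in this subsection are local to it.

By the Borel–Cantelli lemma, either hypothesis implies that in each admissible game

$$\|\hat a_k-a^*\|=\mathcal O(e^{-ck^\alpha/4})\quad\text{almost surely}. \tag{11}$$

Denote the actions by $x$ and $y=(y_1,y_2,y_3)$. We use random games of the form

$$u_1=h(y_1)-\tfrac12x^2,\qquad u_2=-f(y_1)-\tfrac12(y_2^2+y_3^2). \tag{12}$$

**Step 1: the function $f$.** Fix $\psi\in C^2(\mathbb R)$ that vanishes outside $(-1,1)$ and has $\psi(t)=t$ for $|t|\le1/2$. Choose $\theta\in(0,1/4]$ with $\theta\max|\psi''|\le1/2$, and put $\rho=\theta/2$. For independent fair signs $\sigma_0,\sigma_1,\dots$, define

$$\omega_0=0,\qquad\omega_{j+1}=\omega_j+\sigma_j\theta\rho^j,\qquad Q_j=[\omega_j-\rho^j,\omega_j+\rho^j],$$

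$$f(\zeta)=\tfrac12\zeta^2-\theta\sum_{j\ge0}\sigma_j\rho^{2j}\,\psi\big((\zeta-\omega_j)/\rho^j\big).$$

The two possible intervals $Q_{j+1}$ are disjoint and lie in the middle half of $Q_j$. So at each point at most one summand has a nonzero second derivative, and every truncation of $f$ has second derivative in $[1/2,3/2]$. The series of first derivatives converges uniformly. Hence, for any continuous $h$, the game (12) satisfies Assumptions 1 and 3 with $L=2$ and $\beta=1/2$.

The point $\zeta^*=\lim_j\omega_j$ lies in the middle half of every $Q_j$, so $f'(\zeta^*)=\zeta^*-\theta\sum_j\sigma_j\rho^j=0$. The equilibrium is $x=0$, $y=(\zeta^*,0,0)$.

**Step 2: counting new actions.** Let $\zeta_k$ be the first coordinate played by player 2. This sequence depends neither on $h$ nor on player 1. Call round $k$ *heard* if $I_1^k+I_2^k\ge1$. Call it *fresh* if no earlier heard round has the same value of $\zeta$. Let $F_K$ be the number of fresh rounds up to $K$. We claim that, for all integers $n\ge0$ and $j\ge1$,

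$$\mathbb P\big(F_K\le n,\ |\zeta_K-\zeta^*|\le\rho^j/2\big)\le\frac{2(p_1+p_2)n+2}{j}. \tag{13}$$

Reveal the signs in order. To *process* a point $\zeta$, keep revealing the first hidden sign $\sigma_l$ as long as $\zeta\in Q_l$. The interval $Q_l$ is determined by the signs already revealed. When the loop ends, so is $f(\zeta)$. Each new sign ends the loop with conditional probability at least $1/2$, so processing reveals at most two signs in expectation.

Run player 2 through round $K$, stopping just before an $(n+1)$st fresh round if there is one. Process $\zeta_k$ in every round that is both fresh and heard. If round $K$ is completed, also process $\zeta_K$. All feedback of player 2 is a function of revealed signs, so the hidden signs stay independent and fair.

The expected number of processed points is at most $(p_1+p_2)n+1$. On the event in (13) we have $\zeta_K\in Q_j$, so at least $j$ signs are revealed. Markov's inequality proves (13).

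**Step 3: the function $h$.** For $l\ge1$, choose $\epsilon_l>0$ so that, with probability at least $1-1/l$, any two distinct values among $\zeta_1,\dots,\zeta_{2^l}$ differ by at least $\epsilon_l$. Let $W_l$ be Brownian motions, independent of each other and of everything above. With $\Phi$ the standard normal distribution function, put

$$h_l(\zeta)=2^{-l-1}\,\Phi\Big(\frac{W_l(\zeta+1+\epsilon_l)-W_l(\zeta+1)}{\sqrt{\epsilon_l}}\Big),\qquad h=\sum_{l\ge1}h_l .$$

Then $h$ is continuous, with values in $[0,1/2]$. The values of $h_l$ at $\epsilon_l$-separated points are independent and uniform on $[0,2^{-l-1}]$.

Fix a large $K$ and set

$$l=\lceil\log_2K\rceil,\quad k_0=\lceil K^{\alpha/2}\rceil,\quad j=\Big\lfloor\frac{cK^\alpha}{5\log(1/\rho)}\Big\rfloor,\quad n=\Big\lfloor\frac j{8(p_1+p_2)}\Big\rfloor .$$

Put $\lambda=2^{-l-1}\ge1/(4K)$. Let $\mathcal S$ be the event that $F_K>n$ and that $|x_k|\le K^{-3}$ for all $k_0<k\le K$.

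The random game does not depend on $K$, and by Fubini's theorem (11) holds in it. So, with probability tending to 1, the bounds on $x_k$ hold and $|\zeta_K-\zeta^*|\le\rho^j/2$. By (13),

$$\mathbb P(\mathcal S)\ge3/4-o(1). \tag{14}$$

Now replace the values of $h_l$ at the distinct points played by independent uniform variables on $[0,\lambda]$. This changes the law of the first $K$ rounds by at most $1/l$ in total variation, so (14) still holds. Call the result the *ideal experiment*.

**Step 4: the opponent.** Define $\mathcal G_0$ by $u_2=0$ and

$$u_1\big(x,(w,s,t)\big)=w+sx-H(x,t),\qquad H(x,t)=\tfrac12x^2-\tfrac12\big(|x|-|t|\big)_+^2 .$$

The derivative $\partial_xH$ is the projection of $x$ onto $[-|t|,|t|]$, so Assumption 1 holds. Moreover $H\ge0$, $H(1,t)\le|t|$, and $H(x,t)=x^2/2$ for $|x|\le|t|$.

The opponent draws $f$ and $h-h_l$. It simulates the algorithm of player 2 in (12), using the indicators $I_2^k$, and so obtains $\zeta_k$. It plays $t_k=1$ for $k\le k_0$ and $t_k=K^{-3}$ afterwards. The other two coordinates are chosen as follows.

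- In a fresh round it draws a new $\xi_k$ uniformly from $[0,\lambda]$ and plays $w_k=(h-h_l)(\zeta_k)+\xi_k$ and $s_k=\frac12\mathbf 1_{\{k>k_0\}}$. If the round is heard, it afterwards records $w_k+s_kx_k$ as the value of $\zeta_k$.
- In any other round it plays $s_k=0$, and $w_k$ is the recorded value of $\zeta_k$.

These actions lie in $\mathcal A_2$ and use only information from earlier rounds.

The same recipe with $s_k\equiv0$ and $t_k\equiv1$ generates the ideal experiment, because unheard values influence nothing. Couple the two experiments by using the same $f$, $h-h_l$, loss indicators and private randomness. Then $\zeta_k$ and $F_K$ agree, and the first $k_0$ rounds can be made identical.

Suppose that player 1's feedback and the records agree before a round $k>k_0$. Then $x_k$ agrees. If $|x_k|\le K^{-3}$, the utility in both experiments is $(w_k+s_kx_k)-x_k^2/2$. In a round that is not fresh, the two values of $w_k+s_kx_k$ coincide. In a fresh round they are uniform on intervals of length $\lambda$, shifted by at most $K^{-3}/2$. They can then be coupled to agree except with probability $2K^{-2}$.

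Hence, for large $K$, the event $\mathcal S$ has probability at least $3/4-o(1)-2/K\ge1/2$ against this opponent. Comparison with the fixed action $x=1$ gives

$$\mathcal Reg^{(1)}(K)\ge\sum_{k=1}^Ks_k(1-x_k)-k_0-K^{-2}.$$

The sum is always nonnegative, and on $\mathcal S$ it is at least $(n-k_0)/4$. Thus $R_1(K)\ge n/8-\mathcal O(K^{\alpha/2})$. This proves the theorem with $c_0=1/(320\log(1/\rho))$. ∎

### 5.6 Proof of Theorem 5

An epoch contains $\lceil\sqrt T\rceil$ unguarded rounds, at most $2m^2$ guards and at most one fallback. Lemma 3 and the estimate of (7) give the regret bound.

For convergence, toss in advance a coin for every player and round. It is *up* with probability $T^{-1/2}$ and decides whether a running guard audits. Call a round *marked* if some coin is up.

**Step 1: the learners.** An *incident* is an ambiguous probe of a learner, a fourth marked round within one step, or the start of a fallback. A step has the constant length $14\ell$. So an incident of the first two kinds occurs in epoch $m$ with probability at most $NT\eta+CT\cdot T^{-2}$. Almost surely there are finitely many of them.

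Suppose that no incident has occurred in the epoch. The proof of Lemma 1(a) applies to every learner's quotient obtained in an unmarked round, whatever its baseline. At least four of each seven calls contain no marked round. Thus the median is accurate to $C\eta$, and the step is clean.

In the proof of Lemma 1(b), require also that good pairs be unmarked. This multiplies their probability by $(1-T^{-1/2})^{2N}\ge2/3$, so the bound $s$ in (4) remains valid. In the absence of incidents, $F$ is therefore contained in an event of conditional probability at most $14\varepsilon$.

Let $V_t$ be the squared distance to $a^*$ after $t$ complete steps, counted from round $T$ through epochs $m$ and $m+1$. Let $\chi_t$ indicate that no incident has occurred between round $T$ and that time. Put $\mu=\gamma\beta/4$. Since $6\cdot14/400<1/4$, (3) and (5) give

$$\mathbb E[\chi_{t+1}V_{t+1}]\le(1-\mu)\,\mathbb E[\chi_tV_t]+C\eta .$$

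As $\mu t\le T$, this yields $\mathbb E[\chi_tV_t]\le Ce^{-\mu t}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\chi_tV_t\le T^3e^{-\mu t}$ for all large $m$ and all these $t$.

At least $(k-T)/(14\ell)-2$ steps are complete before round $k$, and $\nu=\mu/(28\ell)$. Using Lemma 2 for the leading points, we obtain almost surely, for all large $m$:

> (∗) If $T\le k<4T$ and nobody has played Fallback in rounds $T,\dots,k-1$, then the intended and proposed profiles of round $k$ are within $T^2e^{-\nu(k-T)}$ of $a^*$.

**Step 2: the guards.** Suppose that the coin of player $i$ is up in round $k$. Let $k'$ be the last earlier round of the epoch, if any, in which its coin was down and its value was received. Call the coin *spoiled* if an opponent's coin is up in round $k$ or $k'$.

By independence, player $i$ has at most $T\cdot T^{-1/2}\cdot2NT^{-1/2}=2N$ spoiled coins per epoch in expectation. Since $\sum_m2N/m^2<\infty$, almost surely each player has fewer than $m^2$ of them in every late epoch. As in (8), late epochs also have at most $M/2$ marked rounds.

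Consider a guard with tolerance $\tau$ in such an epoch, before any fallback. Suppose that $a^\circ$ and the proposed profiles are within $\tau/2$ of $a^*$. We claim that the guard can raise an alarm only after an audit with a spoiled coin.

Alarm (A4) is impossible. Because $u_i$ is Lipschitz, the values in two unmarked rounds differ by at most $C\tau\le m\tau$, which excludes (A1). An audit with an unspoiled coin gives

$$|z-D_{i,j}(a^*)|\le C(\delta+\tau+\tau/\delta)\le C/T .$$

Such quotients trigger neither (A2) nor (A3), since $\mathrm{Gap}(a^*)=0$. This proves the claim.

**Step 3: conclusion.** Up to the first fallback of a late epoch, (∗) gives the hypothesis of Step 2 for $\tau_2$, because $T^2e^{-\nu\sqrt T}\le\tau_2/2$. The first player to fall back would therefore need $m^2$ spoiled coins. So late epochs have no fallback.

We may then apply (∗) from the start of epoch $m-1$. It places all intended and proposed profiles of epoch $m$ within $T^2e^{-\nu T/2}\le\tau_1/2$ of $a^*$. By Step 2, each player raises fewer than $m^2$ alarms, so every audit uses $\tau_1$. Hence $\|\hat a_k-a^*\|\le CT^2e^{-\nu T/4}$. Squaring and using $k/2<T\le k$ completes the proof. ∎

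## 6. The Application to Fog Computing

Consider a resource market of the kind studied in [1], with linear prices. Provider $i$ supplies $W_ia_i$ to the markets and earns

$$u_i(a)=\Big\langle\bar P-Z\sum_jW_ja_j,\;W_ia_i\Big\rangle-\mathcal C_i(a_i).$$

Here $Z$ is diagonal and nonnegative, and the cost $\mathcal C_i$ is $\beta$-strongly convex with Lipschitz gradient. For $v=a-a'$,

$$\langle g(a)-g(a'),v\rangle\le-\Big\|Z^{1/2}\sum_iW_iv_i\Big\|^2-\sum_i\|Z^{1/2}W_iv_i\|^2-\beta\|v\|^2 .$$

On box action sets, Assumptions 1 and 3 hold and the utilities are Lipschitz. Providers that know nothing about the market thus obtain regret $\tilde{\mathcal O}(\sqrt K)$ and mean-square error $\mathcal O(e^{-\sqrt k})$ from Algorithm 1 with $\alpha=1/2$. With tuning, Algorithm 2 gives almost sure geometric convergence at the same order of regret.

## 7. Conclusion

In strongly monotone games with lossy bandits, the mean-square rate $\exp(-k^\alpha)$, for $1/2\le\alpha<1$, costs regret of order $K^\alpha$ up to logarithms. It is attainable without knowing the game or the loss probabilities. For Lipschitz utilities, almost sure geometric convergence is compatible with regret $\tilde{\mathcal O}(\sqrt K)$.

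These results describe the limits of the exact-feedback model of [1]. The probes are extremely small, and we make no claim for noisy or finite-precision values. We have not determined the optimal dependence on $N$, $d$, $L/\beta$ or unequal $p_i$, nor whether Theorem 5 has a mean-square counterpart.
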